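# Convex Box-Constrained Quadratic Programs in Polylogarithmic Depth, for Every Matrix and Most Data with Bounded Multipliers

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimizing a convex quadratic function takes one linear system, which parallelizes well. With box constraints the problem becomes P-hard, and the general iteration bounds grow polynomially with the dimension $n$ or the condition number. Here, we show that hard instances are rare for every matrix. Fix any positive semidefinite Hessian, any bounded box, and a bound $R$ on the Lagrange multipliers, each scaled by the width of its interval. Among the linear terms whose multipliers obey this bound, all but a $\delta$-fraction by volume are solved exactly by one deterministic algorithm that is given $R$. In real arithmetic, it solves $O(\log^{5/2}(n/\delta))$ linear systems with $O(\log^{3/2}(n/\delta))$ different matrices, regardless of the condition number. The result extends to equality constraints whose right-hand side is part of the random data, and thus to linear programs with an arbitrary constraint matrix. As a by-product, a random spanning tree of any connected unweighted graph can be sampled, up to inverse polynomial error, with nearly linear work and polylogarithmic depth.

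## 1 Introduction

Many classical machine learning models are trained by minimizing a convex quadratic function subject to bounds on the variables. On parallel hardware, the hard part is to decide which bounds are active. Laue, Blacher, and Giesen (2022) traced the poor GPU performance of L-BFGS-B to the Cauchy point computation, which makes this decision one variable at a time. They replaced it by a rule that treats all variables at once. This makes each iteration parallel, but it leaves open how many iterations must follow one another. Are box constraints themselves sequential?

In the worst case they are, unless P = NC. Linear feasibility is P-complete (Dobkin, Lipton, and Reiss 1979) and reduces to box-constrained least squares. One can therefore only hope to treat most instances. The usual average-case models make the matrix random. However, the matrix is where the structure of a learning problem resides: correlated features, kernels with fast spectral decay, or the geometry of a graph.

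Here, the matrix is arbitrary and only the linear term is random. Consider
$$
\min_x\ \tfrac12 x^\top Hx-b^\top x\quad\text{s.t.}\quad l\le x\le u, \tag{1}
$$
where $H\in\mathbb R^{n\times n}$ is positive semidefinite and $l<u$ are finite. The multiplier vector of a minimizer $x$ is $w=b-Hx$. For $R>0$, let $K$ be the set of all $b$ for which $(u_i-l_i)|w_i|\le R$ for every $i$. The set $K$ has finite positive volume, and it exhausts $\mathbb R^n$ as $R$ grows. We draw $b$ uniformly from $K$.

The same distribution can be described by planting a solution. Choose the set $S$ of free variables with probability proportional to $\det H[S,S]$, after the scaling described in Section 3. Place each free variable uniformly in its interval. Put each other variable at a random end of its interval, with a uniform multiplier of the matching sign.

Our algorithm rests on one idea. The optimality condition for a single bounded variable is a curve with the shape of a stair. We repeat this stair periodically and then smooth it. The repetition does not change the solution, but it turns $K$ into a torus. On this torus, the terms that drive the smoothing path have exactly independent random signs at every fixed time. They cancel, and so the path can be followed with steps of length $1/\sqrt{\log n}$ instead of $1/\sqrt n$.

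**Contributions.** We prove the following results.

1. For every $H$, every bounded box, and every given $R$, Problem (1) is solved exactly on a $(1-\delta)$-fraction of $K$ with $O(\log^{5/2}(n/\delta))$ linear systems (Theorem 1).
2. The same bound holds with arbitrary linear equality constraints, with non-negativity constraints, and with an $\ell_1$-penalty. In each case the data are uniform among those whose primal-dual solution obeys given bounds (Theorem 7).
3. When it draws the data itself, the algorithm samples determinantal point processes with the same number of linear systems. For spanning trees with polynomially bounded edge weights, this gives nearly linear work and polylogarithmic depth on every connected graph (Corollary 10).

## 2 State of the Art

For general convex quadratic programs with condition number $\kappa$, accelerated projected gradient descent needs $O(\sqrt\kappa)$ iterations per bit of accuracy (Nesterov 2004). Interior point methods need $O(\sqrt n)$ linear systems per bit (Monteiro and Adler 1989). For linear programs, $n$ can be replaced by the rank up to logarithmic factors (Lee and Sidford 2019). Recent parallel algorithms for linear classification have depth $\tilde O(\rho^{-2/3})$ for margin $\rho$ (Karmarkar, O'Carroll, and Sidford 2026). Active set methods that exchange many variables at once are fast in practice; see Schmelzer and Stoll (2026) for a recent matrix-free variant.

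Probabilistic analyses give polynomial iteration counts. With an arbitrary nondegenerate matrix and random directions of the inequalities, a simplex method needs quadratically many pivots on average (Adler and Megiddo 1985). Todd (1991) plants a solution in a linear program with a Gaussian matrix. In that model, interior point methods terminate after $O(\sqrt n\log n)$ iterations with high probability (Ye 1994). Xiong (2025) allows sub-Gaussian $m\times n$ matrices and shows that restarted PDHG finds the optimal basis in $\tilde O(n^{2.5}m^{0.5}/\delta)$ iterations when $m$ is not too close to $n$. The smoothed bounds for interior point methods also retain a factor $\sqrt n$ (Dunagan, Spielman, and Teng 2011). These models differ from ours, although Corollary 9 covers a version of Todd's model.

The closest idea is due to Mizuno, Todd, and Ye (1993). They showed that interior point methods could take much longer steps if, at each iteration, the relevant subspace were random relative to the vector projected onto it. They called this *anticipated* behavior, since it is assumed at each iteration and is not derived from a distribution on inputs. We construct a path on which such a property is a theorem. Near each corner of the stair, our smoothing looks like the usual central path.

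The tiling in Lemma 2 is a close relative of the periodic tilings of McDonough (2021) and Doolittle and McDonough (2024), which arose from matrix-tree theorems. Gautier, Bardenet, and Valko (2017) used a zonotope tiling and linear programs inside a Markov chain for determinantal sampling. What is new here is the smoothing path on the torus and its sign symmetry.

Random spanning trees can be sampled sequentially in nearly linear time (Anari, Liu, et al. 2021). Samplers of polylogarithmic depth and polynomial work are known for spanning trees (Teng 1995; Anari, Hu, et al. 2021) and for determinantal point processes (Anari et al. 2023). They rely on matrix powers or on computing marginals, whereas ours only solves linear systems.

## 3 Algorithm

We first treat Problem (1). Translate and scale each variable so that its interval is $[-\pi/2,\pi/2]$, and multiply the objective by $\pi^2/(2R)$. The bound on the multipliers becomes $\|w\|_\infty\le\pi/2$. This is an invertible affine change of $b$, so it preserves the uniform distribution on $K$. We assume this normalization from now on.

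**Notation.** Upper indices count iterations and lower indices denote coordinates. The principal submatrix of $H$ on an index set $S$ is $H[S,S]$. Scalar functions, products, and quotients act on vectors coordinate-wise. The norm $\|\cdot\|$ is the Euclidean or the spectral norm. A random vector is *uniform modulo $\pi$* if its image in $\mathbb R^n/\pi\mathbb Z^n$ is uniformly distributed. We compute with real numbers and charge unit cost for rounding and for elementary functions.

For $0<\varepsilon\le1$, define
$$
r_\varepsilon(x)=\sqrt{\cos^2x+\varepsilon^2\sin^2x},\qquad
g_\varepsilon(x)=x-\arctan\frac{(1-\varepsilon)\sin x\cos x}{\cos^2x+\varepsilon\sin^2x}.
$$
The function $w=g_\varepsilon(x)$ is the continuous solution of $\tan w=\varepsilon\tan x$ through the origin. It satisfies $g_1(x)=x$, $g_\varepsilon(x+\pi)=g_\varepsilon(x)+\pi$, $|g_\varepsilon(x)-x|<\pi/2$, and
$$
\frac{\partial g_\varepsilon}{\partial x}=\frac{\varepsilon}{r_\varepsilon^2},\qquad
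\frac{\partial g_\varepsilon}{\partial\varepsilon}=\frac{\sin x\cos x}{r_\varepsilon^2}. \tag{2}
$$
Moreover, $\varepsilon\le r_\varepsilon\le1$, the function $r_\varepsilon$ is 1-Lipschitz in $x$, and $\ln r_\varepsilon$ is 1-Lipschitz in $\ln\varepsilon$.

---

**Algorithm 1: Periodic Path Following**

**Input:** normalized $H$ and $b$, and $\delta\in(0,1/2]$

1. set $L=\ln(16n/\delta)$, $N=\lceil200L^{3/2}\rceil$, $h=3L/N$, and $\varepsilon_k=e^{-kh}$
2. solve $(H+I)x^0=b$
3. **for** $k=1,\dots,N$, set $x^k=\mathrm{correct}(x^{k-1},\varepsilon_k)$
4. set $\hat t=x^N+g_{\varepsilon_N}(x^N)$, and let $j_i$ be the integer nearest to $\hat t_i/\pi$
5. solve $Hx+w=b$, with $w_i=\pi j_i/2$ for even $j_i$ and $x_i=\pi j_i/2$ for odd $j_i$
6. **return** $(x,w)$, or report failure if the last system is singular

---

**Algorithm 2:** $\mathrm{correct}(\bar x,\varepsilon)$

1. set $\bar r=r_\varepsilon(\bar x)$, $\bar D=\operatorname{diag}(\varepsilon/\bar r^2)$, and $z=\bar x$
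2. **repeat** $\lceil7L\rceil$ times
   - solve $(H+\bar D)y=b-g_\varepsilon(z)+\bar Dz$
   - let $z$ be the projection of $y$ onto the box $[\bar x-\bar r/8,\ \bar x+\bar r/8]$
3. **return** $z$

---

Algorithm 1 tracks the solution of $Hx+g_\varepsilon(x)=b$. At $\varepsilon=1$, this is a ridge-regularized problem without constraints. As $\varepsilon\to0$, the graph of $g_\varepsilon$ tends to an infinite staircase. The iterates may leave the box and visit other stairs. Line 4 selects one straight piece of the staircase for each variable, and Line 5 solves the problem on these pieces. Apart from the linear systems, all operations are coordinate-wise.

**Theorem 1.** *For every positive semidefinite $H$, every bounded box, every $R>0$, and every $\delta\in(0,1/2]$, Algorithm 1 returns an exact minimizer of Problem (1) for all $b\in K$ outside a set of volume at most $\delta\operatorname{vol}(K)$. It solves $O(\log^{5/2}(n/\delta))$ linear systems with $O(\log^{3/2}(n/\delta))$ different matrices.*

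A linear system can be solved in arithmetic depth $O(\log^2n)$ with polynomial work (Csanky 1976). Hence, the depth of the algorithm is polylogarithmic in $n/\delta$.

For the proof, put $Q=(H+I)^{-1}H$ and $v=(H+I)^{-1}b$. The equation $Hx+w=b$ becomes
$$
Qx+(I-Q)w=v. \tag{3}
$$
Every linear system in the two algorithms is Equation (3) together with one affine relation between $x_i$ and $w_i$ for each $i$. The only property of $Q$ that we use is
$$
Qx+(I-Q)w=0\quad\Longrightarrow\quad\langle x,w\rangle\le0. \tag{4}
$$
It holds because the left-hand side means $w=-Hx$.

Property (4) has two consequences. First, applying it to $x=(I-Q)z$ and $w=-Qz$ gives $\|2Qz-z\|\le\|z\|$, that is, $\|2Q-I\|\le1$. Second, $Q+(I-Q)D$ is invertible for every positive diagonal matrix $D$. Its determinant equals 1 at $D=I$ and is therefore always positive. Expanding by columns gives
$$
\Delta(D):=\det\big(Q+(I-Q)D\big)=\sum_{S\subseteq\{1,\dots,n\}}p(S)\prod_{i\notin S}D_i, \tag{5}
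$$
where $p(S)$ is the determinant of the matrix with columns $Qe_i$ for $i\in S$ and $(I-Q)e_i$ for $i\notin S$. Letting $D_i\to0$ on $S$ and $D_i\to\infty$ outside $S$ shows that $p(S)\ge0$. Since $\Delta(I)=1$, the function $p$ is a probability distribution. For the present $Q$, we have $p(S)=\det H[S,S]/\det(H+I)$.

Now let $\psi(t)=\arcsin(\sin t)$. The *staircase* is the curve
$$
(x,w)=\Big(\frac{t+\psi(t)}2,\ \frac{t-\psi(t)}2\Big),\qquad t\in\mathbb R .
$$
Its $j$-th piece is the part with $|t-\pi j|\le\pi/2$. For even $j$, the piece is horizontal with $w=\pi j/2$. For odd $j$, it is vertical with $x=\pi j/2$. The arc $-\pi\le t\le\pi$ consists exactly of the pairs that satisfy the optimality condition for the interval $[-\pi/2,\pi/2]$ and have $|w|\le\pi/2$.

Substituting the staircase into Equation (3) gives $\Phi(t)=v$, where
$$
\Phi(t)=\tfrac12\big(t+(2Q-I)\psi(t)\big),\qquad t\in\mathbb R^n .
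$$
Thus, $b\in K$ if and only if $v\in\Phi([-\pi,\pi]^n)$. Let $S(t)$ be the set of coordinates of $t$ that lie on horizontal pieces.

**Lemma 2.** *For almost every $v\in\mathbb R^n$, the equation $\Phi(t)=v$ has exactly one solution $t^*$. Let $\tau\in\mathbb R$ and $W=[\tau,\tau+2\pi]^n$. Then $\Phi(W)$ has volume $\pi^n$, and the following holds for a uniformly random $v\in\Phi(W)$.*

*(a) The vector $v$ is uniform modulo $\pi$, and $t^*\in W$ almost surely.*

*(b) The set $S(t^*)$ has distribution $p$. Given this set, the coordinates $t_i^*$ are independent and uniform on the horizontal or the vertical part of $[\tau,\tau+2\pi]$, respectively.*

*Proof.* The solutions of $\Phi(t)=v$ are the fixed points of $t\mapsto2v-(2Q-I)\psi(t)$. This map is continuous and bounded, so it has a fixed point by Brouwer's theorem. It is also nonexpansive, so its fixed points form a convex set.

The map $\Phi$ is affine on each cube $\pi j+[-\pi/2,\pi/2]^n$, $j\in\mathbb Z^n$. Its determinant there is $p(S)$ with $S=\{i:j_i\text{ even}\}$. If $v$ has two preimages, then $\Phi$ is constant on a segment, and part of this segment lies in one cube. The determinant on that cube is zero. Hence, $v$ lies in one of countably many lower-dimensional sets. This proves uniqueness almost everywhere.

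We have $\Phi(t+2\pi k)=\Phi(t)+\pi k$ for $k\in\mathbb Z^n$. Hence, the sets $\Phi(W)+\pi k$ cover $\mathbb R^n$. A point in two of them either has two preimages or is the image of a boundary point of some $W+2\pi k$. Both kinds of points form null sets. Thus, $\Phi(W)$ is a fundamental domain of $\pi\mathbb Z^n$ up to a null set, which gives its volume and (a).

By a change of variables on each cube, $t^*$ has density $\pi^{-n}p(S(t))$ on $W$. The horizontal and the vertical part of $[\tau,\tau+2\pi]$ both have length $\pi$. This gives (b). ∎

Shifting $v$ by $\pi k$ shifts $t^*$ by $2\pi k$. Therefore, for *any* $v$ that is uniform modulo $\pi$, the set $S(t^*)$ has distribution $p$ and each $t_i^*$ is uniform modulo $\pi$.

Next, consider $\Phi_\varepsilon(x)=Qx+(I-Q)g_\varepsilon(x)$. This map is injective by (4), because $g_\varepsilon$ is strictly increasing. It is surjective by Brouwer's theorem, because $\Phi_\varepsilon(x)-x$ is bounded. Its Jacobian determinant is $\Delta(D)>0$, with $D=\operatorname{diag}(\varepsilon/r_\varepsilon(x)^2)$. Hence, with $\varepsilon=e^{-s}$,
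$$
x(s)=\Phi_\varepsilon^{-1}(v),\quad w(s)=g_\varepsilon(x(s)),\quad t(s)=x(s)+w(s),\quad r(s)=r_\varepsilon(x(s))
$$
are smooth functions of $s\ge0$. A dot denotes the derivative with respect to $s$. The relative velocity $a=\dot x/r$ determines how long a step can be. The following lemma is the core of the analysis.

**Lemma 3.** *Let $v$ be uniform modulo $\pi$. For every $s\ge0$, every $i$, and every $\theta\in\mathbb R$,*
$$
\mathbb E\,e^{\theta a_i(s)}\le e^{\theta^2/2}\qquad\text{and}\qquad\mathbb E\,(t_i(s)-t_i^*)^2\le8e^{-s}.
$$

*Proof.* Put $f=\sin x\cos x/r$, so that $|f_j|\le1$. By (2),
$$
\dot x=ra,\qquad\dot w=\frac\varepsilon r\,(a-f). \tag{6}
$$
Differentiating (3) gives $Q\dot x+(I-Q)\dot w=0$. Hence, $a=Pf$ with
$$
P=\operatorname{diag}(r)^{-1}\big(Q+(I-Q)D\big)^{-1}(I-Q)D\operatorname{diag}(r).
$$
For an arbitrary vector $z$, the pair $\big(rPz,\ (\varepsilon/r)(Pz-z)\big)$ satisfies the hypothesis of (4). Thus, $\langle Pz,Pz-z\rangle\le0$, which means $\|2P-I\|\le1$. In particular, every row of $2P-I$ has norm at most 1. This gives $0\le P_{ii}\le1$ and
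$$
\sum_jP_{ij}^2\le P_{ii},\qquad\sum_j(I-P)_{ij}^2\le1-P_{ii}. \tag{7}
$$

Since $\Phi_\varepsilon(x+\pi k)=\Phi_\varepsilon(x)+\pi k$, the map $\Phi_\varepsilon$ induces a diffeomorphism of the torus $\mathbb R^n/\pi\mathbb Z^n$. Hence, the representative $\xi\in[-\pi/2,\pi/2)^n$ of $x(s)$ has density $\pi^{-n}\Delta(D(\xi))$. This density is even in each coordinate separately. Given $|\xi|$, the signs of the $\xi_j$ are therefore independent and uniform.

The quantities $r$, $P$, and $|f|$ depend only on $|\xi|$, while $f_j$ has the sign of $\xi_j$. Thus, given $|\xi|$, the number $a_i=\sum_jP_{ij}f_j$ is a sum of fixed terms with independent signs. By (7),
$$
\mathbb E\big[e^{\theta a_i}\,\big|\,|\xi|\big]=\prod_j\cosh(\theta P_{ij}f_j)\le\exp\Big(\frac{\theta^2}2\sum_jP_{ij}^2\Big)\le e^{\theta^2/2}.
$$
This proves the first claim.

For the second claim, the same independence together with (6) and (7) gives
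$$
\mathbb E\big[\dot x_i^2+\dot w_i^2\,\big|\,|\xi|\big]\le r_i^2P_{ii}+\frac{\varepsilon^2}{r_i^2}(1-P_{ii}).
$$
By (5), we can write $\Delta=\alpha+\gamma D_i$, where $\alpha$ and $\gamma$ do not depend on $\xi_i$. Cramer's rule gives $P_{ii}=\gamma D_i/\Delta$, and so $1-P_{ii}=\alpha/\Delta$. Using $r_i^2D_i=\varepsilon$ and the density of $\xi$, we obtain
$$
\mathbb E\big[\dot x_i^2+\dot w_i^2\big]\le\frac{\varepsilon}{\pi^n}\int(\gamma+\alpha D_i)\,d\xi=\frac{\varepsilon}{\pi^n}\int(\alpha+\gamma D_i)\,d\xi=\varepsilon .
$$
The middle equality holds because $D_i=g_\varepsilon'(\xi_i)$ has average 1 over a period. It follows that $\mathbb E\,\dot t_i^2\le2e^{-s}$.

Finally, $\tan w=\varepsilon\tan x$ and $|x-w|<\pi/2$ imply
$$
x-w=\arcsin\Big(\frac{1-\varepsilon}{1+\varepsilon}\sin t\Big).
$$
Equation (3) reads $t+(2Q-I)(x-w)=2v$. Hence, $t(s)$ is bounded, and each of its limit points for $s\to\infty$ solves $\Phi(t)=v$. By Lemma 2, $t(s)\to t^*$ almost surely. Minkowski's inequality now yields
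$$
\big(\mathbb E\,(t_i(s)-t_i^*)^2\big)^{1/2}\le\int_s^\infty\sqrt2\,e^{-s'/2}\,ds'=\sqrt8\,e^{-s/2}.\qquad∎
$$

Lemma 3 controls each coordinate of a step. The Euclidean length of a step, measured relative to $r$, can still be polynomial in $n$, which is too long for the usual analysis of Newton's method. The projection in Algorithm 2 deals with this.

**Lemma 4.** *Let $\varepsilon\ge e^{-3L}$ and $x'=\Phi_\varepsilon^{-1}(v)$. If $|x'-\bar x|\le\bar r/8$, then Algorithm 2 returns a point $z$ with $\|z-x'\|\le e^{-6L}$. This remains true if each $y$ is computed with Euclidean error at most $e^{-10L}$.*

*Proof.* On the box used by Algorithm 2, we have $7\bar r/8\le r_\varepsilon\le9\bar r/8$. So the derivative $g_\varepsilon'$ in coordinate $i$ differs from $\bar D_i$ by at most $\bar D_i/3$. Both $z$ and $x'$ lie in this box. Hence,
$$
q=g_\varepsilon(z)-g_\varepsilon(x')-\bar D(z-x')
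$$
satisfies $|q_i|\le\bar D_i|z_i-x_i'|/3$.

The exact $y$ solves (3) with $x=y$ and $w=g_\varepsilon(z)+\bar D(y-z)$. Subtracting the equation for $x'$ and applying (4) gives
$$
\langle y-x',\ \bar D(y-x')+q\rangle\le0 .
$$
In the norm $\|e\|_*=\|e/\bar r\|$, the Cauchy–Schwarz inequality turns this into $\|y-x'\|_*\le\|z-x'\|_*/3$. Projecting onto a box that contains $x'$ does not increase the distance to $x'$ in this norm.

The initial distance is at most $\sqrt n\le e^{L/2}$, and $\|e\|\le\|e\|_*\le e^{3L}\|e\|$. Thus, the final error is at most
$$
3^{-7L}e^{L/2}+\tfrac32e^{-7L}\le e^{-6L},
$$
where we used $e^L\ge16$. ∎

**Lemma 5.** *Let $v$ be uniform modulo $\pi$. With probability at least $1-\delta$, Line 4 of Algorithm 1 selects the piece containing $t_i^*$ for every $i$, and Line 5 returns the staircase point with parameter $t^*$. This remains true if all linear systems before Line 5 are solved with Euclidean error at most $e^{-10L}$.*

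*Proof.* Let $U_{ik}=\int_{(k-1)h}^{kh}|a_i(s)|\,ds$. Jensen's inequality and Lemma 3 give
$$
\mathbb E\,e^{\theta U_{ik}/h}\le\frac1h\int_{(k-1)h}^{kh}\mathbb E\,e^{\theta|a_i(s)|}\,ds\le2e^{\theta^2/2}.
$$
No independence between different times is needed here. We have $h\le3/(200\sqrt L)\le0.01$. Markov's inequality with $\theta=1/(20h)$ yields
$$
\Pr[U_{ik}>1/20]\le2e^{-1/(800h^2)}\le2e^{-5L}.
$$
Since $N\le e^{4L}$, all $U_{ik}$ are at most $1/20$, except with probability $2ne^{-L}=\delta/8$. Assume this from now on.

We show by induction that $\|x^k-x(kh)\|\le\zeta:=e^{-6L}$. This holds for $k=0$. In step $k$, put $s=(k-1)h$ and $\bar r=r_{\varepsilon_k}(x^{k-1})$. The Lipschitz properties of $r_\varepsilon$ give $|\dot r_i|/r_i\le|a_i|+1$. So $r_i$ grows by a factor of at most $e^{0.06}$ during the step, and
$$
|x_i(s+h)-x_i(s)|\le e^{0.06}\,r_i(s)/20 .
$$
They also give $r_i(s)\le e^{h}(\bar r_i+\zeta)$. Since $\bar r_i\ge e^{-3L}$, we have $\zeta\le\bar r_i/100$. Hence,
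$$
|x_i(kh)-x_i^{k-1}|\le\Big(\frac{1.01\,e^{0.07}}{20}+\frac1{100}\Big)\bar r_i<\frac{\bar r_i}8 .
$$
Lemma 4 completes the induction.

At the end, $\varepsilon_N=e^{-3L}$ and $g'_{\varepsilon_N}\le e^{3L}$. Therefore, $|\hat t_i-t_i(3L)|\le2e^{-3L}$. For each $i$, we exclude two more events.

- By Lemma 3, the probability that $|t_i(3L)-t_i^*|\ge2e^{-L}$ is at most $2e^{-L}$.
- Since $t_i^*$ is uniform modulo $\pi$, the probability that it lies within $4e^{-L}$ of a corner $\pi/2+\pi\mathbb Z$ is at most $4e^{-L}$.

Together these events have probability at most $6ne^{-L}=3\delta/8$. Outside them, $\hat t_i$ and $t_i^*$ lie in the interior of the same piece for all $i$. In the form (3), the system in Line 5 then has determinant $p(S(t^*))$, which is positive almost surely. Its unique solution is the staircase point with parameter $t^*$. ∎

*Proof of Theorem 1.* If $b$ is uniform on $K$, then $v$ is uniform on $\Phi([-\pi,\pi]^n)$. By Lemma 2, $v$ is uniform modulo $\pi$ and $t^*\in[-\pi,\pi]^n$. By Lemma 5, with probability at least $1-\delta$ the algorithm returns the corresponding pair $(x,w)$. This pair satisfies the optimality conditions of Problem (1). The algorithm solves $N\lceil7L\rceil+2$ systems with at most $N+2$ different matrices. ∎

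The optimality conditions can be checked, so a failure is always detected.

**Corollary 6.** *For $n\ge2$ and $b$ uniform on $K$, an exact minimizer can be computed almost surely, with an expected number of $O(\log^{5/2}n)$ linear systems and $O(\log^{3/2}n)$ different matrices.*

*Proof.* Run Algorithm 1 with $\delta=2^{-k}$ for $k=1,2,\dots$ until the output is optimal. Run $k$ takes place with probability at most $2^{1-k}$. It uses $O((k+\log n)^{5/2})$ systems and $O((k+\log n)^{3/2})$ matrices. Summing over $k$ proves the claim. ∎

## 4 Complete Framework

Lemmas 2–5 use only Property (4), and Lemma 2 allows any single period of the staircase. This lets us treat the more general problem
$$
\min_x\ \tfrac12x^\top Hx-b^\top x+\Omega(x)\quad\text{s.t.}\quad Ax=d, \tag{8}
$$
where $H$ is positive semidefinite and $A\in\mathbb R^{m\times n}$ has full row rank. Both $H=0$ and $m=0$ are allowed. The optimality conditions are
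$$
Hx+w+A^\top\lambda=b,\qquad Ax=d,\qquad w\in\partial\Omega(x). \tag{9}
$$
We consider three choices of $\Omega$, each with a bound on the solution. The numbers $R$, $X$, and $\mu$ are positive and known to the algorithm.

| $\Omega(x)$ | bound on the solution | period of the staircase |
|---|---|---|
| indicator of $l\le x\le u$ | $(u_i-l_i)\lvert w_i\rvert\le R$ for all $i$ | $[-\pi,\pi]$ |
| indicator of $x\ge0$ | $\lVert x\rVert_\infty\le X$ and $\lVert w\rVert_\infty\le R$ | $[-3\pi/2,\pi/2]$ |
| $\mu\lVert x\rVert_1$ | $\lVert x\rVert_\infty\le X$ | $[0,2\pi]$ |

Adding a vector $A^\top\lambda$ to $b$ changes neither $x$ nor $w$. So the data $(b,d)$ live in the $n$-dimensional space $(\mathbb R^n/\operatorname{range}A^\top)\times\mathbb R^m$. Let $K$ be the set of data for which (9) has a solution that obeys the bound in the table.

The first row is normalized as in Section 3. For the second row, replace $(x,w)$ by $(\pi x/X-\pi/2,\ \pi w/R)$. For the third row, replace $(x,w)$ by $\frac\pi2(1+x/X,\ 1+w/\mu)$. In each case, the admissible pairs $(x_i,w_i)$ become exactly the listed period of the staircase. The linear equations in (9) keep their form, $H$ stays positive semidefinite, and the data undergo an invertible affine change.

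The algorithms need one modification. In every linear system, add $A^\top\lambda$ to the left-hand side and append the equality constraints.

**Theorem 7.** *For every positive semidefinite $H$, every $A$ of full row rank, and each row of the table, $K$ has finite positive volume. For data uniform on $K$, the modified Algorithm 1 returns an exact minimizer of Problem (8) with probability at least $1-\delta$. The numbers of linear systems and matrices are those of Theorem 1.*

*Proof.* Let $v(b,d)$ be the unique $x$ that solves $(H+I)x+A^\top\lambda=b$ and $Ax=d$. The linear map $v$ has kernel $\operatorname{range}A^\top\times\{0\}$, and $v((H+I)x,Ax)=x$. Hence, it is an isomorphism from the data space to $\mathbb R^n$.

Define $Qx=v(Hx,Ax)$. By linearity, $v(w,0)=(I-Q)w$. So the two linear equations in (9) hold for some $\lambda$ if and only if (3) holds with $v=v(b,d)$. If $Qx+(I-Q)w=0$, then $Ax=0$ and $Hx+w\in\operatorname{range}A^\top$. This gives $\langle x,w\rangle=-x^\top Hx\le0$, which is Property (4).

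The isomorphism maps $K$ onto $\Phi(W)$, where $W$ is the $n$-fold product of the listed period. Lemmas 2 and 5 complete the proof. ∎

For linear programs, $H=0$ and $Q=A^\top(AA^\top)^{-1}A$. By rank, $p(S)=0$ unless $|S|=m$. Multilinearity of the determinant gives $\sum_{T\supseteq S}p(T)=\det Q[S,S]$. Hence, for $|S|=m$,
$$
p(S)=\frac{(\det A_S)^2}{\det(AA^\top)}, \tag{10}
$$
where $A_S$ consists of the columns of $A$ with index in $S$.

Since the cost is polylogarithmic in $1/\delta$, the data need not be exactly uniform.

**Corollary 8.** *Suppose the data have density at most $e^\Lambda$ with respect to the uniform distribution on $K$, for a known $\Lambda$. Then $O((\Lambda+\log(n/\delta))^{5/2})$ linear systems suffice with probability at least $1-\delta$. In particular, this holds with $\Lambda=\ln(1/p(S))$ when uniform values are planted on a fixed free set $S$ with $p(S)>0$.*

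*Proof.* Run the algorithm with $\delta e^{-\Lambda}$ in place of $\delta$. By Lemma 2(b), planting on $S$ is the same as conditioning the uniform distribution on an event of probability $p(S)$. ∎

## 5 Applications

### 5.1 Non-negative Least Squares and the Lasso

Let $M$ be any design matrix of full column rank, with arbitrarily correlated columns. Minimizing $\frac12\|Mx-y\|^2+\Omega(x)$ is Problem (8) with $H=M^\top M$, $b=M^\top y$, and $m=0$. Only the component of $y$ in the range of $M$ matters, and on this range $y\mapsto b$ is a linear isomorphism.

Hence, Theorem 7 solves non-negative least squares for all but a $\delta$-fraction of the responses in this range whose solution and gradient are bounded by $X$ and $R$. Likewise, it solves the Lasso for all but a $\delta$-fraction of the responses in this range whose solution is bounded by $X$. No incoherence or sparsity assumption is needed.

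### 5.2 Random Linear Programs

We now consider Todd's model with uniform planted values, which is a special case of the model of Xiong (2025). Let $m<n$. Let $A\in\mathbb R^{m\times n}$ have independent entries from a fixed sub-Gaussian distribution with mean 0 and variance 1. Fix a set $B$ of $m$ indices. Let $\hat x$ be supported on $B$ and $c$ on its complement, with entries that are uniform on $[0,1]$ and independent of each other and of $A$.

**Corollary 9.** *With probability tending to 1 as $m\to\infty$, the program $\min\{c^\top x:Ax=A\hat x,\ x\ge0\}$ is solved exactly with $O(\log^{5/2}n)$ linear systems.*

*Proof.* Use the second row of the table with $X=R=1$, and set $\delta=n^{-4}$. The algorithm commutes with permutations of the variables. So we may take $B$ to be uniformly random and independent of $A$.

By the Cauchy–Binet formula, $\mathbb E\det(AA^\top)=\binom nm m!$. Hence, $\det(AA^\top)\le m\binom nm m!$ with probability at least $1-1/m$. Nguyen and Vu (2014) proved that, for such entries,
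$$
\frac{\ln(\det A_B)^2-\ln(m-1)!}{\sqrt{2\ln m}}
$$
converges in distribution to a standard normal variable. So $(\det A_B)^2\ge m!/m^2$ with probability tending to 1. By (10), with probability tending to 1, $A$ has full row rank and $\binom nm^{-1}\le m^3p(B)$.

Fix $A$ of full row rank, and let $F(B)$ be the failure probability when the solution is planted on $B$. By Lemma 2(b) and Theorem 7, $\sum_Bp(B)F(B)\le\delta$. Thus, the sets $B$ with $\binom nm^{-1}\le m^3p(B)$ contribute at most $m^3\delta\le1/n$ to the failure probability. ∎

### 5.3 Determinantal Point Processes and Spanning Trees

A vector that is uniform modulo $\pi$ is easy to generate. Therefore, the algorithm can also be used to sample from $p$. The input is then arbitrary, and all randomness is internal.

**Corollary 10.** *Let $\delta\in(0,1/2]$.*

*(a) Let $H$ be any real $n\times n$ matrix with $H+H^\top$ positive semidefinite. The distribution $\Pr[S]\propto\det H[S,S]$ can be sampled within total variation distance $\delta$ by solving $O(\log^{5/2}(n/\delta))$ linear systems whose matrices are $H$ plus a positive diagonal matrix.*

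*(b) Let $G$ be any connected graph with $n$ edges and weights between 1 and $n^{O(1)}$. A spanning tree, with probability proportional to the product of its weights, can be sampled within total variation distance $\delta$ with work $n\operatorname{polylog}(n/\delta)$ and depth $\operatorname{polylog}(n/\delta)$.*

*Proof.* Draw $v$ uniformly from $[0,\pi)^n$, and set $b=(H+I)v$ and $d=Av$. Run Algorithm 1 through Line 4 and output $\{i:j_i\text{ even}\}$. By Lemma 5, the output equals $S(t^*)$ with probability at least $1-\delta$, and $S(t^*)$ has distribution $p$.

For (a), take $m=0$. Property (4) and the formula $p(S)=\det H[S,S]/\det(H+I)$ do not require $H$ to be symmetric.

For (b), take $H=0$. Let $A$ be the signed incidence matrix with one row deleted and each column multiplied by the square root of its weight. Then $(\det A_S)^2$ is the product of the weights in $S$ if $S$ is a spanning tree, and zero otherwise. By (10), $p$ is the desired distribution.

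It remains to bound the cost. We have $x^0=v$. With $c=b-g_\varepsilon(z)+\bar Dz$, the system in Algorithm 2 becomes
$$
M\lambda=A(\bar D^{-1}c-v),\qquad y=\bar D^{-1}(c-A^\top\lambda),\qquad M=A\bar D^{-1}A^\top .
$$
The entries of $\bar D$ lie in $[e^{-3L},e^{3L}]$. So $M$ is a graph Laplacian with one row and column deleted, and its condition number is $\kappa=e^{O(L)}$.

Write $\|\lambda\|_M^2=\lambda^\top M\lambda$. For such a matrix, the solver of Peng and Spielman (2014) finds, with probability at least $1/2$, a vector $\tilde\lambda$ with $\|\tilde\lambda-\lambda\|_M\le\eta\|\lambda\|_M$. It has work $n\operatorname{polylog}(n\kappa/\eta)$ and depth $\operatorname{polylog}(n\kappa/\eta)$. We run $O(L)$ copies and keep the result with the smallest residual. This loses a factor $\sqrt\kappa$ in $\eta$ and makes the total failure probability of all solves at most $\delta$.

The resulting error in $y$ satisfies
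$$
\|\tilde y-y\|_{\bar D}=\|\tilde\lambda-\lambda\|_M\le\eta\sqrt\kappa\,\|\bar D^{-1}c-v\|_{\bar D}.
$$
Each call of Algorithm 2 moves a coordinate by at most $1/8$, so the last norm is $e^{O(L)}$. Hence, some $\eta=e^{-O(L)}$ meets the tolerance of Lemma 5. Replacing $\delta$ by $\delta/2$ completes the proof. ∎

## 6 Conclusion

For every positive semidefinite Hessian, the active box constraints can be found with polylogarithmically many linear systems, for most linear terms whose multipliers obey a known bound. The same holds with arbitrary equality constraints when their right-hand side is part of the data. In this sense, no matrix makes box constraints sequential on average.

The result has limits. It gives no guarantee for one prescribed linear term, such as the all-ones vector of the dual SVM. The proof uses the uniform distribution in an essential way, and Corollary 8 does not give a polylogarithmic bound for, say, Gaussian planted values with an arbitrary matrix. The constants have not been optimized, and the algorithm has not been tested on a GPU.
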